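# Detection Limits of Flow-Matching Tests for Conditional Distributions: The Role of the Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Zhao (2026) compare two conditional distributions through a kernel $U$-statistic of flow-matching residuals, allowing any positive source density with a finite mean. We show that the choice of source changes the exponent of the detection rate. We work with densities bounded above and below on a $d$-dimensional cube, $s$-Hölder differences separated in $L^2$, uniform times, and a fixed number of auxiliary draws per observation.

Suppose that shifting the source by $r$ moves it by $O(r^\gamma)$ in squared Hellinger distance, where $\gamma\in(0,2]$ and $\gamma\ne1$, and put $\beta=\min(\gamma,1)$. No nonrandom sequence of kernels whose oracle statistic is nondegenerate and asymptotically normal under the null improves on the rate $n^{-2s/(4s+d+2\beta)}$. No test of any form that stays valid whenever the two velocity regressions agree improves on $n^{-2s/(4s+d+\beta)}$. Each class contains a source that attains both rates when the pooled law and the group probability given the covariates are known.

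In the same setting, we construct one smooth source with which the statistic, with a suitable kernel, comes within a logarithmic factor of the unrestricted rate $n^{-2s/(4s+d)}$ for every $s$. No fixed source reaches that rate exactly with either kind of test.

## 1 Introduction

A nonparametric test is usually judged by the smallest difference it can detect. For two densities on a $d$-dimensional cube whose difference has $s$ derivatives, the answer in $L^2$ is $n^{-2s/(4s+d)}$ [Ingster, 1987; Arias-Castro et al., 2018]. Kernel tests with tuned bandwidths attain this rate [Li & Yuan, 2024], as do their cross $U$-statistic versions [Shekhar et al., 2022]. In goodness-of-fit problems where a fixed kernel is suboptimal, reweighting its spectrum restores optimality [Balasubramanian et al., 2021; Hagrass et al., 2024].

Zhu and Zhao (2026) study the conditional problem
$$
H_0:\ P_{Y^{(1)}\mid X^{(1)}}(\cdot\mid x)=P_{Y^{(2)}\mid X^{(2)}}(\cdot\mid x)\quad\text{for almost every }x,
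$$
in which the covariate laws may differ. They mix each response with draws from a source density $\rho$ at random times. They then apply the cross $U$-statistic of Kim and Ramdas (2024) to test whether the two groups have the same flow-matching vector field. Their power theorem is stated in terms of a kernel embedding of the difference between the fields. It leaves open how small a difference between the *distributions* can be detected, and whether the source matters.

Several recent tests use related constructions. English, Lai, et al. (2026) compare learned denoisers and velocities. Wang et al. (2026) learn a witness for a flow between the two samples, and reduce the variance of its score by averaging over several times. The closest rate result is that of English, Fukumizu, and Suzuki (2026). They attain the minimax two-sample rate for $s>3d/4$ by comparing marginal densities of an interpolant, with a time and a noise law tuned to $n$. The idea of designing the noise is theirs, but their statistic does not use regression residuals. To our knowledge, earlier work gives no lower bound on what is lost by reducing the problem to vector fields.

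### 1.1 Our contributions

We fix the pooled law, so that nuisance estimation plays no part in the lower bounds. The results below hold in the model of Section 3, with uniform times and a fixed number of draws.

- **A loss that changing the kernel does not repair.** For every source with finite Fisher information, the oracle test with any regular kernel has rate at best $n^{-2s/(4s+d+2)}$. Regularity is a condition on the null calibration only. The Gaussian source attains this rate.

- **The cost of the reduction itself.** For the same sources, any test whose validity rests only on equality of the vector fields has rate at best $n^{-2s/(4s+d+1)}$. This is also attained. The reduction and the kernel statistic thus account for equal parts of the loss.

- **Sharp dependence on the source.** Over sources of Hellinger regularity $\gamma<1$, the added dimensions $2$ and $1$ become exactly $2\gamma$ and $\gamma$. One fixed source brings the kernel test within a logarithmic factor of the minimax rate for every $s$, even with a single draw per observation.

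For a scalar covariate, a scalar response and $s=1$, an unrestricted test detects a difference of size $\epsilon$ with about $\epsilon^{-3}$ observations. With the Gaussian source, a vector-field test needs $\epsilon^{-7/2}$ and a regular kernel test needs $\epsilon^{-4}$. Our source reduces the last figure to $\epsilon^{-3}$ up to logarithms.

### 1.2 Notations

We write $\|\cdot\|$ for a Euclidean or Hilbert norm and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. For a random vector $\Psi$, let $\mathsf M(\Psi)=E[\Psi\otimes\Psi]$. Operators are ordered by $\preceq$, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. The first coordinate vector of $\mathbb R^{d_y}$ is $e_1$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, the kernel or the alternative.

## 2 Background on the Flow-Matching Test

There are $n_a$ independent observations $(X,Y)$ from group $a\in\{1,2\}$, and $n=n_1+n_2$. A *source* is a strictly positive density $\rho$ on $\mathbb R^{d_y}$ with a finite first moment. Each observation receives independent draws $Z_1,\dots,Z_m\sim\rho$ and times $T_1,\dots,T_k$, uniform on $(0,1)$ unless stated otherwise. We call
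$$
O=(X,Y,Z_1,\dots,Z_m,T_1,\dots,T_k)
$$
a *record*. Its regression inputs are $W_{jj'}=(T_{j'},(1-T_{j'})Z_j+T_{j'}Y,X)$, with generic value $w=(t,u,x)$.

Under the pooled law, let $\pi(w)$ be the probability of group 1 given $W=w$, and let $v(w)=E[Y-Z\mid W=w]$. The residual
$$
R_{jj'}=Y-Z_j-v(W_{jj'})=\frac{Y-E[Y\mid W_{jj'}]}{1-T_{j'}}\tag{1}
$$
is affine in $Y$ given $W_{jj'}$. For a kernel $K$, the oracle feature of a record from group $a$ is
$$
\Psi=\frac1{mk}\sum_{j,j'}\{\mathbb I_{\{a=1\}}-\pi(W_{jj'})\}\,R_{jj'}\,K(W_{jj'},\cdot).\tag{2}
$$
We allow every nonrandom, measurable, positive semidefinite $K$ with a separable RKHS and $E[\|R\|^2K(W,W)]<\infty$. It may depend on $n$ and on the pooled law.

Each of a fixed number $L$ of folds is split into halves $\mathbb L$ and $\mathbb R$. Each half has $n_a/(2L)+O(1)$ records from group $a$, and bars denote averages over a half. Define
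$$
S_i=\langle\Psi_i,\bar\Psi_{\mathbb R}\rangle\quad(i\in\mathbb L),\qquad
U=\langle\bar\Psi_{\mathbb L},\bar\Psi_{\mathbb R}\rangle,\qquad
\sigma^2=\frac{\sum_a|\mathbb L^{(a)}|\,\hat s_a^2}{|\mathbb L|^2},
$$
where $\hat s_a^2$ is the sample variance of the scores from group $a$. The *oracle test* rejects if $U/\sigma$ exceeds the upper $\alpha/L$ normal quantile in some fold.

## 3 Methodology

Let $d=d_x+d_y$ with $d_x,d_y\ge1$, and fix $s>0$.

**Assumption 1.** The observations lie in $[0,1]^d$. For a constant $M$, the covariate densities $f_1,f_2$ and the pooled conditional density $q(y\mid x)$ take values in $[1/M,M]$, and $n_a/n\ge1/M$.

Put $f=(n_1f_1+n_2f_2)/n$, $\pi_0=n_1f_1/(nf)$ and $c_a=\mathbb I_{\{a=1\}}-\pi_0$. If $\delta(x,y)$ is the difference of the two conditional densities, group $a$ has conditional density $q+c_a\delta$. Let $P_{a,\delta}$ be the law of its record, and let $P_a=P_{a,0}$. The field $v$ does not depend on $\delta$, and $\pi(w)=\pi_0(x)$ when $\delta=0$. The alternatives are
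$$
\mathcal A(\epsilon)=\Bigl\{\delta:\ \textstyle\int\delta\,dy=0,\ \ |\delta|\le\frac1{2M},\ \ \|\delta\|_{C^s}\le1,\ \ \|\delta\|_2\ge\epsilon\Bigr\}.
$$
A test *detects* $\epsilon_n$ if its power tends to one uniformly on $\mathcal A(\epsilon_n)$. It is *powerless at* $\epsilon_n$ if its infimal power on $\mathcal A(\epsilon_n)$ has upper limit at most $\alpha$.

**Two classes of tests.** Let $\mathcal C$ be the pooled covariance operator of $\Psi$ under $\delta=0$, and assume $V=\|\mathcal C\|_{\rm HS}>0$. The null standard deviation of $U$ is of order $V/n$. We call a sequence of kernels *regular* if, under $\delta=0$ and in each fold,
$$
U/\sigma\overset d\longrightarrow N(0,1),\qquad V/(n\sigma)=O_p(1).
$$
The second condition says that the estimated standard error is not of smaller order than the true one.

The second class puts no restriction on the form of the statistic. Let $\mathcal N_n$ contain the pairs $(Q_1,Q_2)$ of record laws such that $|dQ_a/dP_a-1|\le1/\log n$ and, for all $a,j,j'$,
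$$
\operatorname{Law}_{Q_a}(W_{jj'})=\operatorname{Law}_{P_a}(W_{jj'}),\qquad
E_{Q_a}[Y-Z_j\mid W_{jj'}]=v(W_{jj'}).\tag{3}
$$
Under such a pair, the two vector fields agree and both nuisance functions have their null values. The auxiliary draws need not be exactly independent of the data.

A *vector-field test* is any test based on the $n$ records whose supremal rejection probability over $\mathcal N_n$ has upper limit at most $\alpha$. It may use $f_1,f_2$ and $q$. This definition describes tests that are calibrated through the moment restriction alone. The proof of Theorem 2 shows that every regular kernel, used with $\pi_0$ in (2), gives such a test.

**Multiscale sources.** Let $\rho_1$ be standard Gaussian. For $0\le\beta<1$ and $\ell=0,1,\dots$, take the weights
$$
p_\ell=2^{-\beta\ell}\quad(\beta>0),\qquad p_\ell=(\ell+1)^{-6}\quad(\beta=0).
$$
Let $A\ge3$ be a large constant that depends only on $M$ and $d$. Choose a locally finite family of smooth functions $\chi_\ell$ on the line, with uniformly bounded first derivatives, such that $\sum_\ell\chi_\ell^2=1$ and $\chi_\ell=1$ on $[3\ell A-A,3\ell A+A]$. With $\mathsf n_\ell$ the density of $N(3\ell Ae_1,4^{-\ell}I)$ and $c_\rho$ a normalizing constant, set
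$$
\rho_\beta(z)=c_\rho\sum_{\ell\ge0}p_\ell\,\chi_\ell(z_1)^2\,\mathsf n_\ell(z).\tag{4}
$$
This density is positive and infinitely differentiable, and it has all moments of order below five. Its components are far apart, so the location of the interpolant reveals how much noise was added.

Call $w$ *active at level $\ell$* if $|u_1/(1-t)-3\ell A|<A-1$ and $t\in I_\ell$, where $I_0=(0,\frac12]$ and $I_\ell=(\frac13,\frac12]$ for $\ell\ge1$. For such $w$, put
$$
\kappa=2^{-\ell}\,\frac{1-t}t,\qquad
\bar u=\frac{u-3\ell A(1-t)e_1}t,\qquad
\tau(\kappa)=\frac{c_\rho p_\ell2^\ell}{(1+2^\ell\kappa)^2}.
$$
Level $0$ covers $\kappa\ge1$, and level $\ell\ge1$ covers $2^{-\ell}\le\kappa<2^{1-\ell}$. For $\rho_1$, call every $w$ active and put $\kappa=(1-t)/t$, $\bar u=u/t$ and $\tau(\kappa)=(1+\kappa)^{-2}$.

**The matching tests.** A *working model* is a function $\tilde\pi(x)\in[0,1]$ and a conditional density $\tilde q\in[1/M,M]$ such that
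$$
\|(\tilde\pi-\pi_0)(\tilde q-q)\|_2\le n^{-1/2}.\tag{5}
$$
It can be the truth, or a fit from a separate sample on which we condition. Let $E_\kappa$, $\operatorname{Var}_\kappa$ and $\operatorname{Cov}_\kappa$ denote conditioning on $X=x$ and $Y+\kappa G=\bar u$, where $Y\mid X\sim\tilde q$ and $G$ is an independent standard Gaussian vector.

For an integer $1/h$, let $\mathcal E_h$ be the continuous piecewise polynomials of coordinate degree $\lceil s\rceil$ on the grid of mesh $h$ in $[0,1]^d$. Let $\psi_1,\dots,\psi_D$ be an orthonormal basis, so that $D\asymp h^{-d}$. For $\psi\in\mathcal E_h$, define
$$
F_\psi(w)=\frac{2(1-t)}{\kappa^3\tau(\kappa)}\operatorname{Cov}_\kappa(\psi,Y)\,\mathbb I_{\{w\text{ active}\}},\qquad
K_h(w,w')=\sum_{\nu=1}^DF_{\psi_\nu}(w)^\top F_{\psi_\nu}(w').\tag{6}
$$
Form (2) with $K_h$, $\tilde\pi$ and the vector field of $\tilde q$. We identify $\xi K_h(w,\cdot)$ with the list of matrices $(\xi F_{\psi_\nu}(w)^\top)_\nu$, which preserves inner products. Let $\operatorname{tr}\Psi\in\mathbb R^D$ be the list of their traces.

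The vector-field test learns a direction on one half and tests it on the other, as in Kübler et al. (2022). It learns the direction from the features
$$
\Gamma=\{\mathbb I_{\{a=1\}}-\tilde\pi(X)\}\Bigl(\psi_\nu(X,Y)-\textstyle\int\psi_\nu(X,y)\,\tilde q(y\mid X)\,dy\Bigr)_\nu,
$$
which contain no added noise. For a large constant $C_\alpha$, it rejects when
$$
\langle\operatorname{tr}\bar\Psi_{\mathbb L},\bar\Gamma_{\mathbb R}\rangle>C_\alpha\sqrt{\Lambda/n}\,\|\bar\Gamma_{\mathbb R}\|,
\qquad
\Lambda=\begin{cases}h^{-\beta},&0<\beta\le1,\\ \log^7(1/h),&\beta=0.\end{cases}\tag{7}
$$

## 4 Asymptotic theory

Assumption 1 is in force throughout, and the proofs are in the Appendix. The lower bounds depend on the design through
$$
H(r)=\int\bigl(\sqrt{\rho(z+re_1)}-\sqrt{\rho(z)}\bigr)^2dz,\qquad
\omega(h)=E\,H\Bigl(\frac{hT}{3(1-T)}\Bigr),\qquad
\vartheta=mk\,\omega(h).
$$
In the first two theorems, the time law may be any law on $[0,1)$. It, the source, $m$ and $k$ may all depend on $n$. The constant $c>0$ depends only on $s$ and $d$.

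**Assumption 2.** The sequence $h=h_n$ has $1/h$ an integer, $\vartheta=O(1)$ and $mk\,h^s\log n\to0$.

**Theorem 1 (Lower bound for vector-field tests).** *Under Assumption 2, if $n^2h^{4s+d}\vartheta\to0$, then every vector-field test is powerless at $ch^s$.*

The quantity $\vartheta$ bounds the fraction of information about certain perturbations at scale $h$ that survives in the vector field. A kernel statistic pays this factor twice, because both of its halves are built from residuals.

**Theorem 2 (Lower bound for kernels).** *Under Assumption 2, suppose $n^2h^{4s+d}\vartheta^2\to0$. For every sequence of kernels there are $\delta_n\in\mathcal A(ch^s)$ and a coupling of the oracle statistics $(U,\sigma)$ under $\delta_n$ with their null versions $(U^0,\sigma^0)$ such that, in each fold,*
$$
U-U^0=o_p(V/n),\qquad\sigma-\sigma^0=o_p(V/n).
$$
*If the kernels are regular, the oracle test is therefore powerless at $ch^s$. The same holds with $\pi_0$ in place of $\pi$ in (2).*

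**Theorem 3 (Attainment).** *Take uniform times, fixed $m,k$, and the source $\rho_\beta$ with $0\le\beta\le1$. Let $\epsilon_n/h^s\to\infty$.*

1. *If $n^2h^{4s+d}\asymp\Lambda$, then for any working model, (7) is a vector-field test that detects $\epsilon_n$.*
2. *If $n^2h^{4s+d}\asymp\Lambda^2$ and $\tilde q=q$, then $K_h$ is regular and its oracle test detects $\epsilon_n$. For a general working model, rejecting when $U>C_\alpha\Lambda\sqrt D/n$ gives a vector-field test that detects $\epsilon_n$.*

Let $\mathcal S_\gamma$ be the class of sources with $H(r)=O(r^\gamma)$ as $r\downarrow0$. Every source with finite Fisher information belongs to $\mathcal S_2$.

**Theorem 4 (Sharp rates).** *Take uniform times and fixed $m,k$. For $\gamma\in(0,2]\setminus\{1\}$, put $\beta=\min(\gamma,1)$ and*
$$
\epsilon_n^{\rm vf}=n^{-2s/(4s+d+\beta)},\qquad
\epsilon_n^{\rm ker}=n^{-2s/(4s+d+2\beta)}.
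$$

1. *For every fixed source in $\mathcal S_\gamma$, all vector-field tests are powerless at any $\epsilon_n=o(\epsilon_n^{\rm vf})$. All oracle tests with regular kernels are powerless at any $\epsilon_n=o(\epsilon_n^{\rm ker})$.*
2. *The source $\rho_\beta$ lies in $\mathcal S_\gamma$. With it, the two tests of Theorem 3 detect every $\epsilon_n\gg\epsilon_n^{\rm vf}$ and every $\epsilon_n\gg\epsilon_n^{\rm ker}$, respectively.*
3. *With $\rho_0$, for every $s$, an oracle test with a regular kernel detects every $\epsilon_n\gg(\log^7n/n)^{2s/(4s+d)}$.*
4. *The unrestricted minimax rate for testing $\delta=0$ is $n^{-2s/(4s+d)}$. For any fixed source and any fixed time law on $[0,1)$, there is a sequence $\epsilon_n\gg n^{-2s/(4s+d)}$ at which both kinds of test are powerless.*

## 5 Conclusion

Identifying a conditional distribution by its vector field does not make the field an efficient basis for a test. With a source of finite Fisher information and a fixed number of uniform times, the fine structure in our alternatives is visible mainly when a time falls close to one. The resulting polynomial loss persists for all regular kernels, but a change of source reduces it to a logarithm.

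Our rates are sharp over each class $\mathcal S_\gamma$ with $\gamma\neq1$, and an individual source in the class may do worse. The kernel lower bound concerns nonrandom kernels and known nuisance functions. Learned kernels and fitted nuisance functions fall under Theorem 1 whenever the resulting test is valid on $\mathcal N_n$.

## Appendix: Proofs

### A.1 Hiding a perturbation from the vector field

Take a smooth $\phi^\circ\ne0$ with compact support in $\{(x,y)\in(0,1)^d:y_1<1/3\}$, and form the second difference
$$
\phi(x,y)=\phi^\circ(x,y)-2\phi^\circ(x,y-e_1/3)+\phi^\circ(x,y-2e_1/3).
$$
Let $\phi_\nu$ be its translated and rescaled copy on cell $\nu$ of the grid of mesh $h$. For $\eta\in[-1,1]^{h^{-d}}$, put $\delta_\eta=h^s\sum_\nu\eta_\nu\phi_\nu$.

The supports are disjoint, so we may scale $\phi^\circ$ to make $\|\delta_\eta\|_{C^s}\le1$ for all $h$ and $\eta$. Also $\int\delta_\eta\,dy=0$ and $\|\delta_\eta\|_2^2=h^{2s+d}\|\phi\|_2^2\|\eta\|^2$. Set $c=\|\phi\|_2/2$. For small $h$, we have $\delta_\eta\in\mathcal A(ch^s)$ whenever $h^d\|\eta\|^2\ge1/4$.

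In group $a$,
$$
\frac{dP_{a,\delta_\eta}}{dP_a}=1+\sum_\nu\eta_\nu g_\nu,\qquad
g_\nu=\frac{h^sc_a(X)\phi_\nu(X,Y)}{q(Y\mid X)}.
$$
The $g_\nu$ have disjoint supports. Under $P_a$, they satisfy $Eg_\nu=0$ and $Eg_\nu^2\lesssim h^{2s+d}$.

**Lemma 5.** *There is a function $B$ of the record, with $|B|\le5mk$, such that under $P_a$, for all $\nu,j,j'$,*
$$
E\bigl[(1-B)g_\nu\,(1,Y^\top)\mid W_{jj'}\bigr]=0,\qquad
E[B^2g_\nu^2]\lesssim\vartheta h^{2s+d}.
$$

*Proof.* Each $y$ belongs to a triple $y^{[0]},y^{[1]},y^{[2]}$ in its cell, with consecutive points differing by $he_1/3$. On each triple, the values of $\phi_\nu(x,\cdot)$ are proportional to $(1,-2,1)$. In the manner of a Metropolis rejection probability, define
$$
b(y,z,t)=1-\frac{\min_i\rho\bigl(z+\frac t{1-t}(y-y^{[i]})\bigr)}{\rho(z)}\in[0,1].
$$
Given $T=t$, the joint density of $X$, $Y$ and the interpolant is
$$
f_a(x)\,q(y\mid x)\,(1-t)^{-d_y}\rho\Bigl(\frac{u-ty}{1-t}\Bigr).
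$$
Multiplying it by $(1-b)g_\nu$ gives a function of $(t,x)$ times
$$
\phi_\nu(x,y)\,\min_i\rho\Bigl(\frac{u-ty^{[i]}}{1-t}\Bigr).
$$
The minimum is constant on each triple, and second differences annihilate affine functions. Hence $E[(1-b)g_\nu(1,Y^\top)\mid W]=0$.

For $\varrho\in[0,1]$ we have $1-\varrho\le2(1-\sqrt\varrho)$. Also $H$ is even and $H(2r)\le4H(r)$. Summing over the other two points of the triple gives $E[b^2\mid Y]\le20\,\omega(h)$.

To pass to the whole record, fix $y$ and take the Hoeffding decomposition $b=b_0+b_1(z)+b_2(t)+b_{12}(z,t)$. Set
$$
B=b_0+\sum_jb_1(Z_j)+\sum_{j'}b_2(T_{j'})+\sum_{j,j'}b_{12}(Z_j,T_{j'}).
$$
Then $|B|\le1+m+k+2mk\le5mk$ and $E[B\mid X,Y,Z_j,T_{j'}]=b(Y,Z_j,T_{j'})$, which gives the first identity. Orthogonality gives $E[B^2\mid X,Y]\le mk\,E[b^2\mid Y]\le20\vartheta$, which gives the second bound. ∎

### A.2 Proof of Theorem 1

Define $dQ_{a,\eta}/dP_a=1+(1-B)\sum_\nu\eta_\nu g_\nu$. This ratio is $1+O(mkh^s)$. By Lemma 5, it defines a probability law that satisfies (3). Thus $(Q_{1,\eta},Q_{2,\eta})\in\mathcal N_n$ for every $\eta$ once $n$ is large.

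Let $\eta$ be uniform on $[-1,1]^{h^{-d}}$, so that $\delta_\eta\in\mathcal A(ch^s)$ with probability tending to one. It suffices to show that the mixture of alternatives and the mixture of nulls merge in total variation. We interpolate between them and integrate by parts in the prior, as in Stein's method.

Write $\mathbf g_i=(g_\nu(O_i))_\nu$ and $B_i=B(O_i)$. For $r\in[0,1]$, put
$$
\mathcal L_i=1+(1-rB_i)\langle\eta,\mathbf g_i\rangle\ge\tfrac12,\qquad
\bar{\mathcal L}_r=E_\eta\prod_i\mathcal L_i.
$$
The two mixtures have densities $\bar{\mathcal L}_0$ and $\bar{\mathcal L}_1$ with respect to $P=P_1^{n_1}\otimes P_2^{n_2}$.

The uniform law satisfies $E[\eta_\nu F(\eta)]=E[\frac12(1-\eta_\nu^2)\partial_\nu F(\eta)]$. With $J_\eta=\operatorname{diag}\{(1-\eta_\nu^2)/2\}$, this gives
$$
\partial_r\bar{\mathcal L}_r=-E_\eta\Bigl[\Bigl(\prod_i\mathcal L_i\Bigr)\sum_{i\ne i'}\zeta_{ii'}\Bigr],\qquad
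\zeta_{ii'}=\Bigl\langle\frac{B_i\mathbf g_i}{\mathcal L_i},\,J_\eta\frac{(1-rB_{i'})\mathbf g_{i'}}{\mathcal L_{i'}}\Bigr\rangle.
$$
Fix $\eta$ and $r$, and consider the product law with density $\prod_i\mathcal L_i$. Both vectors in $\zeta_{ii'}$ are centered under it, since $E_P\mathbf g_i=E_P[B_i\mathbf g_i]=0$. Terms indexed by different unordered pairs are therefore orthogonal. Disjointness of the supports gives
$$
E\zeta_{ii'}^2\le\sum_\nu E_P[B_i^2g_\nu(O_i)^2]\;E_P[(1-rB_{i'})^2g_\nu(O_{i'})^2]\lesssim\vartheta h^{4s+d}.
$$
By Cauchy–Schwarz, $\int|\partial_r\bar{\mathcal L}_r|\,dP\lesssim(n^2h^{4s+d}\vartheta)^{1/2}\to0$, uniformly in $r$. Integrating over $r$ completes the proof. ∎

### A.3 Proof of Theorem 2

Let $\Phi=(mk)^{-1}\sum R_{jj'}K(W_{jj'},\cdot)$. Under either $P_a$, it is centered. By Assumption 1, both $\mathsf M(\Phi)$ and $\mathsf M(c_a\Phi)$ lie between constant multiples of $\mathcal C$.

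*Choice of alternative.* Put $\mu_a=E_{P_{a,\delta_\eta}}[c_a\Phi]$. By (1) and Lemma 5,
$$
\mu_a=\sum_\nu\eta_\nu E_{P_a}[Bg_\nu c_a\Phi].
$$
Let $O,O'$ be independent with law $P_a$. Averaging over uniform signs $\eta$ and applying Cauchy–Schwarz gives
$$
E_\eta\|\mu_a\|^2
=E\Bigl[\sum_\nu(Bg_\nu)(O)\,(Bg_\nu)(O')\,\bigl\langle(c_a\Phi)(O),(c_a\Phi)(O')\bigr\rangle\Bigr]
\lesssim\Bigl\{\sum_\nu\bigl(E[B^2g_\nu^2]\bigr)^2\Bigr\}^{1/2}V.
$$
Thus, for every kernel and every small $h$, some sign vector satisfies
$$
\|\mu_1\|^2+\|\mu_2\|^2\lesssim\vartheta h^{2s+d/2}V.\tag{8}
$$
Take $\delta_n=\delta_\eta$ for this vector. Under the hypothesis of the theorem, the right side is $o(V/n)$.

*Coupling.* Couple each record $O_i$ maximally with a null record $O_i^0$, independently over $i$. Write $\Psi_i^0=(c_a\Phi)(O_i^0)$ and $\Psi_i=(c_a\Phi)(O_i)-\Xi(O_i)$, where
$$
\Xi=\frac1{mk}\sum_{j,j'}\{\pi(W_{jj'})-\pi_0(X)\}R_{jj'}K(W_{jj'},\cdot).
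$$
Let $g=dP_{a,\delta_n}/dP_a-1=O(h^s)$. On the event $O_i\ne O_i^0$, the two records have sub-probability laws $g_+P_a$ and $g_-P_a$. It follows that
$$
\mathsf M\bigl((c_a\Phi)(O_i)-\Psi_i^0\bigr)\preceq Ch^s\,\mathcal C.
$$

Next, $\pi=\pi_0(1+E_{P_1}[g\mid W])$, so $|\pi-\pi_0|\lesssim h^s$. Fix $\varphi$ in the product RKHS and consider the variables $R_{jj'}^\top\varphi(W_{jj'})$ under $P_a$. Their cross moments are nonnegative, because each is the second moment of a conditional expectation given the shared variables. Hence
$$
E\{R^\top\varphi(W)\}^2\le mk\,E\langle\Phi,\varphi\rangle^2,
$$
and Jensen's inequality gives $\mathsf M(\Xi)\preceq Cmk\,h^{2s}\mathcal C$. Therefore $\Upsilon_i=\Psi_i-\Psi_i^0$ satisfies $\mathsf M(\Upsilon_i)\preceq o(1)\,\mathcal C$.

The pooled mean of $\Xi$ is zero, and its group means have squared norm $o(V)$. The group proportions in a half differ from $n_a/n$ by $O(1/n)$. Together with (8), this gives $\|E\bar\Upsilon\|^2=o(V/n)$. In either half, then,
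$$
\|\mathsf M(\bar\Upsilon)\|_{\rm HS}=o(V/n),\qquad
\|\mathsf M(\bar\Psi^0)\|_{\rm HS}+\|\mathsf M(\bar\Psi)\|_{\rm HS}=O(V/n).
$$

*Comparison of the statistics.* Independent vectors satisfy $E\langle\xi,\xi'\rangle^2\le\|\mathsf M(\xi)\|_{\rm HS}\|\mathsf M(\xi')\|_{\rm HS}$. Apply this to
$$
U-U^0=\langle\bar\Upsilon_{\mathbb L},\bar\Psi_{\mathbb R}\rangle+\langle\bar\Psi_{\mathbb L}^0,\bar\Upsilon_{\mathbb R}\rangle,\qquad
S_i-S_i^0=\langle\Upsilon_i,\bar\Psi_{\mathbb R}\rangle+\langle\Psi_i^0,\bar\Upsilon_{\mathbb R}\rangle.
$$
Their second moments are $o(V^2/n^2)$ and $o(V^2/n)$, respectively. As a function of the scores, $\sigma$ is a seminorm bounded by $Cn^{-1}(\sum_iS_i^2)^{1/2}$. Hence $\sigma-\sigma^0=o_p(V/n)$.

For regular kernels, $U/\sigma$ is thus asymptotically standard normal under $\delta_n$. A union bound over the folds limits the power to $\alpha+o(1)$. Taking $\Xi=0$ proves the statement for $\pi_0$.

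Finally, the same coupling applies to any sequence in $\mathcal N_n$, with $|g|\le1/\log n$, $\Xi=0$ and $\mu_a=0$. This proves the claim in Section 3 that regular kernels give vector-field tests. ∎

### A.4 Properties of the fields $F_\psi$

We use three standard facts.

First, $\mathcal E_h$ approximates the unit ball of $C^s$ within $O(h^s)$. Its elements satisfy $\|\psi\|_\infty\lesssim h^{-d/2}\|\psi\|_2$ and $\|\nabla\psi\|_p\lesssim h^{-1}\|\psi\|_p$ for $p\in\{2,\infty\}$ [Brenner & Scott, 2008].

Second, $N(\bar u,\kappa^2I)$ restricted to a cube has Poincaré constant at most $\kappa^2$ [Brascamp & Lieb, 1976]. The posterior defining $E_\kappa$ has a density within constant factors of this law. Therefore
$$
\operatorname{Var}_\kappa\psi\lesssim\kappa^2E_\kappa\|\nabla_y\psi\|^2,\qquad
E_\kappa\|Y-E_\kappa Y\|^4\lesssim\min(\kappa,1)^4.\tag{9}
$$
The second bound follows from boundedness of $Y$ and from the Poincaré inequality applied to the centered coordinates and their squares.

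Third, for bounded $g$ and $\psi$,
$$
E\operatorname{Cov}(g,\psi\mid X)=\int_0^\infty\frac2{\kappa^3}\,E\bigl[\operatorname{Cov}_\kappa(g,Y)^\top\operatorname{Cov}_\kappa(\psi,Y)\bigr]d\kappa.\tag{10}
$$
This is the covariance identity of stochastic localization [Eldan, 2013]. To obtain it, observe a Brownian motion with drift $Y$ up to time $\kappa^{-2}$. The posterior mean of $g$ is a martingale with integrand $\operatorname{Cov}_\kappa(g,Y)$ [Fujisaki et al., 1972], and it converges to $g$. Itô's isometry gives (10).

Let $\tilde E$ refer to uniform $X$ and $Y\mid X\sim\tilde q$, and let $\tilde R$ be the corresponding residual. Put $\varsigma(w)=\min(\kappa,1)/(1-t)$ for active $w$, and $\varsigma=0$ otherwise.

**Lemma 6.** *For the source $\rho_\beta$ and active $W$, we have $\tilde E[\|\tilde R\|^4\mid W]\lesssim\varsigma(W)^4$. For $\psi\in\mathcal E_h$,*
$$
\tilde E\|\varsigma F_\psi(W)\|^2\lesssim\Lambda\|\psi\|_2^2,\qquad
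\sup_w\|\varsigma F_\psi(w)\|^2\lesssim\Lambda^2D\,\|\psi\|_2^2.\tag{11}
$$
*If $g$ is bounded and $\int g\,dy=0$, then*
$$
\Bigl|\int g\,E[\tilde R^\top F_\psi(W)\mid x,y]\,dx\,dy-\int g\psi\Bigr|\le c_A\|g\|_2\|\psi\|_2.\tag{12}
$$
*Here $c_A$ depends only on $A,M,d$ and tends to zero as $A\to\infty$. For $\rho_1$, the left side of (12) is zero.*

*Proof.* Let $\beta<1$ and let $w$ be active at level $\ell$. For every $y$ in the cube, $z=(u-ty)/(1-t)$ satisfies $|z_1-3\ell A|<A$, so $\rho_\beta(z)=c_\rho p_\ell\mathsf n_\ell(z)$. Changing variables shows that, given $Y=y$, the pair $(\kappa,\bar u)$ has sub-density equal to $\tau(\kappa)$ times the $N(y,\kappa^2I)$ density, restricted to
$$
|\bar u_1|<(A-1)2^\ell\kappa.\tag{13}
$$
For $\rho_1$ the same holds without (13). In that case we assign levels by the value of $\kappa$ and put $p_\ell=2^{-\ell}$.

The posterior given an active $W$ is therefore the one defining $E_\kappa$, and the first claim follows from (9). At level $\ell$, Cauchy–Schwarz and (9) give
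$$
\|\varsigma F_\psi\|\lesssim\frac{\min(\kappa,1)^2}{\kappa^3\tau(\kappa)}(\operatorname{Var}_\kappa\psi)^{1/2}\lesssim p_\ell^{-1}(\operatorname{Var}_\kappa\psi)^{1/2}.
$$
The mean of $\operatorname{Var}_\kappa\psi$ is at most $C\min(1,\kappa/h)^2\|\psi\|_2^2$. Its supremum obeys the same bound with an extra factor $D$. Level $\ell$ has $\tau$-mass $O(p_\ell)$. Thus (11) follows from
$$
\sum_\ell p_\ell^{-1}\min(1,2^{-\ell}/h)^2\lesssim\Lambda,\qquad
\sup_\ell p_\ell^{-1}\min(1,2^{-\ell}/h)\lesssim\Lambda.
$$

Without the restriction (13), the first integral in (12) equals $\int g\psi$, by (10) applied to $g/\tilde q$. Since $2^\ell\kappa\ge1$, failure of (13) for $\bar u=Y+\kappa G$ implies $|G_1|\ge(A-2)2^\ell$. This event is independent of $(X,Y)$. By Cauchy–Schwarz and (9), the omitted part is at most
$$
C\|g\|_2\|\psi\|_2\sum_\ell P\{|G_1|\ge(A-2)2^\ell\}^{1/2}\int_{\text{level }\ell}\frac{\min(\kappa,1)^2}{\kappa^3}\,d\kappa.
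$$
Each integral is at most one, which proves (12). ∎

### A.5 Proof of Theorem 3

*Moments.* Every record law under consideration has bounded density with respect to the law defining $\tilde E$. The map $\psi\mapsto F_\psi$ is linear. Lemma 6, applied to each matrix entry, and Jensen's inequality therefore give $\mathsf M(\Psi)\preceq C\Lambda I$. Orthonormality gives $\mathsf M(\Gamma)\preceq CI$.

For a function $\varphi$ of the record with $\tilde E[\varphi\mid X]=0$, the pooled mean of $\{\mathbb I_{\{a=1\}}-\tilde\pi\}\varphi$ is
$$
\int f\bigl\{\pi_0(1-\pi_0)\delta+(\pi_0-\tilde\pi)(q-\tilde q)\bigr\}E[\varphi\mid x,y]\,dx\,dy.
$$
Let $\mu$ and $\theta$ be the contributions of the $\delta$ term for $\Psi$ and $\Gamma$. In particular, $\theta_\nu=\int f\pi_0(1-\pi_0)\delta\psi_\nu$. By (5) and Cauchy–Schwarz, the other term has norm $O(\sqrt{\Lambda/n})$ for $\Psi$ and $O(n^{-1/2})$ for $\Gamma$. Rounding of the group proportions contributes less. In either half,
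$$
\mathsf M(\bar\Psi-\mu)\preceq\frac{C\Lambda}nI,\qquad
\mathsf M(\bar\Gamma-\theta)\preceq\frac CnI.\tag{14}
$$
By (3), the first bound also holds on $\mathcal N_n$ with $\mu=0$. When $\tilde q=q$, it holds for the oracle features as well, since replacing $\pi_0$ by $\pi$ changes neither the pooled mean nor the bound on $\mathsf M(\Psi)$.

Let $\delta_h$ be the projection of $\delta$ on $\mathcal E_h$. For some $c_0>0$ depending only on $M$,
$$
\|\theta\|\,\|\delta\|_2\ge\int f\pi_0(1-\pi_0)\delta\delta_h\ge2c_0\|\delta\|_2^2-Ch^s\|\delta\|_2.
$$
By (12), $\|\operatorname{tr}\mu-\theta\|\le c_AM\|\delta\|_2$. Fix $A$ so that $c_AM\le c_0/2$. Whenever $\|\delta\|_2$ exceeds a large multiple of $h^s$, we obtain
$$
\|\theta\|\ge c_0\|\delta\|_2,\qquad
\|\operatorname{tr}\mu-\theta\|\le\|\theta\|/2,\qquad
\|\mu\|\gtrsim\|\delta\|_2.\tag{15}
$$

*Part 1.* On $\mathcal N_n$, condition on $\bar\Gamma_{\mathbb R}$. Markov's inequality and (14) bound the rejection probability by $C/C_\alpha^2\le\alpha$.

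On $\mathcal A(\epsilon_n)$, the left side of (7) is at least
$$
\tfrac12\|\theta\|^2-O_p\bigl(\|\theta\|\sqrt{\Lambda/n}+\sqrt{\Lambda D}/n\bigr),
$$
and the threshold is bounded by a term of the same order as this remainder. Since $n\|\theta\|^2\gg nh^{2s}\asymp\sqrt{\Lambda D}\gtrsim\Lambda$, the power tends to one uniformly.

*Part 2, power.* By (14), both $U-\|\mu\|^2$ and $\sigma$ have root mean square
$$
O\bigl(\|\mu\|\sqrt{\Lambda/n}+\Lambda\sqrt D/n\bigr).
$$
With $\mu=0$, Markov's inequality gives the level of the threshold test. On $\mathcal A(\epsilon_n)$ we have $n\|\mu\|^2\gg nh^{2s}\asymp\Lambda\sqrt D$. Hence $U$ exceeds that threshold and $U/\sigma\to\infty$ in probability, uniformly.

*Part 2, regularity.* Let $(\tilde\pi,\tilde q)=(\pi_0,q)$, and put $N=\Lambda^2D\asymp n^2h^{4s}$. We first bound $V$ from below. Apply (8) at a mesh $h'\asymp h$ large enough for (15) to hold for the resulting $\delta_\eta$. As $\mu$ is a weighted average of $\mu_1$ and $\mu_2$,
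$$
V\gtrsim\sqrt D/\omega(h').
$$
We have $\omega\le2$ always, and $\omega(h')\lesssim h^\beta$ for $\beta>0$ by the first two displays of A.6. Thus $N/V^2$ is at most polylogarithmic in $n$. In contrast, $N/n^2$, $\Lambda/n$ and $1/D$ are polynomially small.

Now work under the null. Let $\bar K(w,w')=\varsigma(w)\varsigma(w')K_h(w,w')$. For independent inputs $W,W'$, (11) gives
$$
|\bar K|\lesssim N,\qquad E\bar K(W,W)\lesssim\Lambda D,\qquad E\bar K(W,W')^2\lesssim N.
$$
The fourth-moment bound in Lemma 6 and $\mathcal C\preceq C\Lambda I$ then give, for $i\ne i'$,
$$
E\langle\Psi_i,\Psi_{i'}\rangle^4\lesssim N^3,\qquad
E\langle\Psi_i,\mathcal C\Psi_i\rangle^2\lesssim\Lambda N^2,\qquad
E\langle\Psi_i,\mathcal C\Psi_{i'}\rangle^2\lesssim N^2/D.
$$
Let $\Sigma^2=\langle\bar\Psi_{\mathbb R},\mathcal C\bar\Psi_{\mathbb R}\rangle$. Expanding the sums of independent centered terms gives $E\Sigma^2\asymp V^2/n$ and
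$$
\operatorname{Var}(\Sigma^2)\lesssim\frac{\Lambda N^2}{n^3}+\frac{N^2}{n^2D}=o\Bigl(\frac{V^4}{n^2}\Bigr),\qquad
ES_i^4\lesssim\frac{\Lambda N^2}{n^2}+\frac{N^3}{n^3}=o\Bigl(\frac{V^4}n\Bigr).
$$
So $\Sigma^2\asymp V^2/n$ with probability tending to one. Given the half $\mathbb R$, the scores are independent and centered, with variances of order $\Sigma^2$ and fourth moments $o_p(n\Sigma^4)$. Chebyshev's inequality shows that the sample variances are ratio-consistent, and Lyapunov's theorem gives $U/\sigma\to N(0,1)$. Finally, $n\sigma\asymp\sqrt n\,\Sigma\asymp V$ with probability tending to one. ∎

### A.6 Proof of Theorem 4

For $\rho\in\mathcal S_\gamma$ with $\gamma\ne1$,
$$
\omega(h)\lesssim\int_0^1\min\{1,(h/(1-t))^\gamma\}\,dt\lesssim h^{\min(\gamma,1)}.
$$
Part 1 follows from Theorems 1 and 2. In each case, choose $h^s$ much larger than $\epsilon_n$ and much smaller than the stated rate.

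The Gaussian belongs to $\mathcal S_2$. For $0<\beta<1$, $\sqrt{\rho_\beta}$ is the Euclidean norm of the sequence $(\sqrt{c_\rho p_\ell\mathsf n_\ell}\,\chi_\ell)_\ell$. The function $\chi_\ell\sqrt{\mathsf n_\ell}$ has $L^2$ norm at most one, and its derivative has $L^2$ norm $O(2^\ell)$. The reverse triangle inequality gives
$$
H(r)\lesssim\sum_\ell2^{-\beta\ell}\min(1,4^\ell r^2)\lesssim r^\beta.
$$
Parts 2 and 3 now follow by solving for $h$ in Theorem 3.

For part 4, the calculation in A.2 with $B\equiv1$ shows that every level-$\alpha$ test of $\delta=0$ is powerless at $ch^s$ when $n^2h^{4s+d}\to0$. Conversely, by (14) and (15), rejecting when $\langle\bar\Gamma_{\mathbb L},\bar\Gamma_{\mathbb R}\rangle>C_\alpha\sqrt D/n$ has level $\alpha$ and detects every $\epsilon_n\gg h^s$ when $n^2h^{4s+d}\asymp1$.

For a fixed source and time law, continuity of translations in $L^2$ and dominated convergence give $\omega(h)\to0$ as $h\to0$. Choose $h$ so that $n^2h^{4s+d}\to\infty$ slowly enough that $n^2h^{4s+d}\omega(h)\to0$ and $h^s\log n\to0$. Theorems 1 and 2 then apply with $\epsilon_n=ch^s$. ∎
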